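# The Critical Penalty for Selecting Direct Causes in Reweighted Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The reweighted Bayesian information criterion (rBIC) selects direct causes of an outcome in a marginal structural model. Chen and Shpitser (2026) proved that, if the estimated weights have root-mean-squared error $o_p(n^{-\alpha_W})$, the penalty $n^{\alpha_d}$ is consistent for $\alpha_d>1-\alpha_W$. Their proof needs a fixed list of models and weights of finite variance. Here, we determine how large the penalty must be. In their setting, the condition $\alpha_d\ge 1-2\alpha_W$ is necessary and sufficient, and we find the exact leading constant. We then allow exponentially many candidate causes and weights with only a finite mean. For bounded scores and model sizes, we find the order of the critical penalty for every distribution of the weights, and we prove that no selection method with the same information detects effects of a smaller order. Finally, we show that no deterministic penalty $o(n)$ is consistent under positivity alone, and we construct a data-driven penalty that is.

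## 1 Introduction

The Bayesian information criterion (BIC) of Schwarz (1978) ranks models by their maximized log-likelihood minus a charge for each parameter. For exponential families, it asymptotically picks the smallest correct model (Haughton, 1988). A larger charge preserves this property when the number of candidates grows with the sample size (Chen and Chen, 2008).

In causal inference, the model of interest often describes a distribution that is not sampled. A marginal structural model (MSM) describes the outcome under randomized treatments and is fit by reweighting the observations (Robins et al., 2000). To select its features, Chen and Shpitser (2026) introduced the reweighted BIC (rBIC), which replaces the factor $\log n$ in the penalty by $\lambda_n=n^{\alpha_d}$. Their main result, Theorem 5.2, gives consistency when the weights are estimated with error $o_p(n^{-\alpha_W})$ and $1-\alpha_W<\alpha_d<1$.

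The size of the penalty matters because effects much smaller than $(\lambda_n/n)^{1/2}$ are discarded. We find the smallest penalty that works. Suppose that the model size is bounded, that there are $k$ candidate causes with $\log(2k)\asymp n^{\alpha_k}$, and that the weights and the largest weighted score have a bounded moment of order $p\in(1,2]$. Then the critical exponent is

$$
\alpha_d^*=1-2\min\{\alpha_W,\ (1-\alpha_k)(1-1/p)\}. \tag{1}
$$

The setting of Chen and Shpitser is $\alpha_k=0$ and $p=2$. There, the penalty for $\alpha_W=1/4$ falls from above $n^{3/4}$ to $n^{1/2}$. For parametric weights, it falls from above $n^{1/2}$ to any divergent sequence, including $\log n$.

We begin with two examples and the formal setup. We next prove consistency of the rBIC and show how to calibrate its penalty from data. We close with lower bounds, first for the rBIC and then for arbitrary methods. All proofs are in the Appendix.

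The paper makes four contributions:

- We prove consistency with exponentially many candidate causes, vanishing effects, and weights of infinite variance (Theorem 4.1).
- In the setting of Chen and Shpitser, we characterize the consistent penalties and find the exact constant (Theorem 4.2).
- We give a data-driven penalty that needs no moment condition on the weights beyond their unit mean (Theorem 5.1). No deterministic penalty $o(n)$ has this property (Proposition 5.1).
- We prove matching lower bounds for every distribution of the weights (Theorems 6.1 and 6.2).

**Related work.** The closest result is Theorem 5.2 of Chen and Shpitser (2026). Xu et al. (2013) prove consistency of a survey-weighted BIC, whose weights come from the sampling design. Baba and Ninomiya (2021) derive a doubly robust criterion of AIC type, and Cao et al. (2025) study an importance-weighted criterion in high dimensions. These two works target risk rather than the smallest consistent penalty. Quadratic bounds on the likelihood gain of a redundant parameter are classical (Sin and White, 1996), as is localization by convexity (Hjort and Pollard, 1993). We use both.

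Heavy-tailed weights are known to slow estimation (Khan and Tamer, 2010; Ma and Wang, 2020). Our measure of overlap is a modulus of continuity in the sense of Donoho and Liu (1991). Ma et al. (2022) use its dual form to describe the minimax risk of off-policy evaluation in bandits. The idea of detecting unseen large weights through the shortfall of the average weight is due to Bottou et al. (2013).

Jin and Syrgkanis (2025) and Kramer et al. (2026) prove minimax bounds for estimating effects with black-box nuisance estimates. Their least favorable distributions change with $n$, so the bounds do not limit methods that are consistent at each fixed distribution. Theorem 6.2 does. Its proof combines random sign perturbations (Robins et al., 2009) with superposition across scales (Ritov and Bickel, 1990). Sutherland (2026) gives a related impossibility result for pointwise tests of conditional independence.

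## 2 Motivating Examples

**Example 1 (Screening Many Exposures).** An epidemiologist wants to know which of thousands of exposures affect a binary outcome. One exposure $A_1$ and a confounder $C$ are standard bivariate normal with correlation $\varrho\in(0,1)$, and the other exposures are independent of both. She uses the weight $W=p(A_1)/p(A_1\mid C)$. A Gaussian integral shows that $\mathbb E W^p<\infty$ for $p\geq1$ exactly when $p<1/\varrho$. Thus a correlation of $1/2$ already gives weights of infinite variance.

**Example 2 (A Gaussian Mediator).** A researcher studies three binary treatments that act through a Gaussian mediator $M$, with unmeasured confounding of the treatments and the outcome. He simulates randomized treatments $\mathbf A'$ and estimates $W=p(M\mid\mathbf A')/p(M\mid\mathbf A)$ by linear regression. This is the frontdoor design of Chen and Shpitser (2026), who observed about 80% accuracy with the $\log n$ penalty and described that penalty as inconsistent. He would like to know whether a larger penalty is needed asymptotically.

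## 3 Problem Setup

We observe IID copies $O_1,\dots,O_n$ of $O\sim P$, where $O$ includes any simulated treatments. We write $\mathbb E$ for expectation under $P$, $\mathbb P_n$ for the sample average, and $|\cdot|$ for the Euclidean norm. A vector is *$s$-sparse* if it has at most $s$ nonzero coordinates. The data-generating process (DGP) and the models may depend on $n$ unless we say otherwise.

**Background on reweighting.** The target distribution $Q$ has density $W=dQ/dP$ with $0<W<\infty$, so $\mathbb EW=1$. For an MSM, $Q$ is a distribution in which the treatments are randomized. The estimated weights $\hat W_i\ge0$ may depend on the whole sample.

**Background on exponential families.** Under $Q$, the conditional density of $X$ given $Z$ is $p_{\theta^*}$, where

$$
p_\theta(x\mid z)=h(x,z)\exp\{\theta\cdot T(x,z)-b(\theta,z)\},\qquad\theta\in\Theta,
$$

and $\Theta\subseteq\mathbb R^k$ is open and convex. This covers unconditional families, conditional families in which $Z$ takes finitely many values, and canonical generalized linear models. Define

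$$
S=T(X,Z)-\nabla b(\theta^*,Z),\qquad \bar S=\max\{1,\|S\|_\infty\},
$$

$$
D(u,z)=b(\theta^*+u,z)-b(\theta^*,z)-u\cdot\nabla b(\theta^*,z).
$$

We assume $\mathbb E_Q\bar S<\infty$. Then $\mathbb E[WS]=0$, and $D(\cdot,z)$ is convex with $D(0,z)=0$.

Each candidate model $M\in\mathcal M$ is a nonempty set of $s$-sparse points of $\Theta$, with a dimension $d_M\in\{0,\dots,s\}$, where $s\geq1$. A model is *true* if it contains $\theta^*$ and *false* otherwise. At least one model is true.

**Assumption 1 (Curvature).** There are a constant $\kappa>0$, a number $\delta=\delta_n\in(0,1]$, and symmetric matrices $H(z)$ with entries in $[-1,1]$ such that every $2s$-sparse $u$ with $|u|\le\delta$ satisfies

$$
\theta^*+u\in\Theta,\qquad D(u,z)\ge u^\top H(z)u\ \text{ for all }z,\qquad \mathbb E_Q[u^\top H(Z)u]\ge\kappa|u|^2 .
$$

**Assumption 2 (Accuracy of the Weights).** For a sequence $r_n>0$, we have $\mathbb P_n[|\hat W-W|\,\bar S]=o_p(r_n)$.

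Let $\mathrm{RMSE}=\{\mathbb P_n(\hat W-W)^2\}^{1/2}$. By the Cauchy–Schwarz inequality, Assumption 2 holds if $\mathrm{RMSE}=o_p(r_n)$ and $\mathbb E\bar S^2=O(1)$. For bounded scores, it restricts only the mean absolute error.

We let $\beta_n\in(0,\delta]$ be a lower bound on the distance from $\theta^*$ to every false model. In variable selection, this is a lower bound on the nonzero coefficients.

By the *fixed setting* we mean that the DGP and the finite set $\mathcal M$ do not depend on $n$, the models are closed in $\Theta$, and $I=\mathbb E_Q[SS^\top]$ is finite and positive definite. We then take $s=k$. In this setting Assumption 1 holds automatically and $\beta_n$ can be taken constant. Appendix A.2 proves this and also verifies Assumption 1 for high-dimensional generalized linear models.

**Goal of inference.** We seek a *consistent* score. This means that, with probability tending to one, $M_2$ scores strictly higher than $M_1$ simultaneously for all pairs such that (i) $M_2$ is true and $M_1$ is false, or (ii) both are true and $d_{M_2}<d_{M_1}$. For a fixed finite $\mathcal M$, this is the definition of Chen and Shpitser.

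## 4 The rBIC and Consistency

We first recall the rBIC, allowing a general penalty, and define the quantity that governs its sampling error.

**Definition 4.1 (rBIC).** For a possibly random $\lambda_n>0$, let

$$
\gamma(M)=\sup_{\theta\in M}\sum_{i=1}^n\hat W_i\log p_\theta(X_i\mid Z_i)-\frac{d_M}{2}\lambda_n .
$$

**Definition 4.2 (Overlap Modulus).** For an integrable $V=V(O)>0$ and $t\in(0,1)$, let

$$
\omega_V(t)=\sup\{\mathbb E[Vf]:\ 0\le f\le1,\ \mathbb Ef^2\le t\},
$$

where $f$ ranges over functions of $O$.

Roughly, $\omega_W(t)$ is the largest target probability that can be carried by a fraction $t$ of the observations. Lemma A.1 shows that $\omega_V$ depends only on the distribution of $V$, that $\omega_V(t)\to0$ as $t\to0$, and that

$$
\sqrt t\;\mathbb EV\le\omega_V(t)\le(\mathbb EV^p)^{1/p}\,t^{1-1/p},\qquad1<p\le2. \tag{2}
$$

Throughout, we assume $\log k=o(n)$, take $n$ large, and put

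$$
t_n=\frac{\log(2k)}n,\qquad\omega_n=\omega_{W\bar S}(t_n).
$$

**Theorem 4.1 (Consistency of rBIC).** *Under Assumptions 1 and 2, the rBIC is consistent if*

$$
s\omega_n^2=o_p(\lambda_n/n),\qquad sr_n^2=O_p(\lambda_n/n),\qquad s\lambda_n/n=o_p(\beta_n^2). \tag{3}
$$

The reason for the square on $r_n$ is as follows. An error of size $r_n$ in the weights can move each maximized log-likelihood by order $nr_n$, and this is the bound used by Chen and Shpitser. However, that first-order movement occurs at $\theta^*$ and is shared by all true models. Only a term of order $nr_n^2$ survives in their differences.

**Remark 4.1.** Chen and Shpitser measure the error relative to the normalized weights $W_i/\mathbb P_nW$. Theorem 4.1 covers this convention too. Multiplying the estimated weights and the penalty by $\mathbb P_nW$ leaves the ranking of models unchanged, and $\mathbb P_nW=1+O_p(\omega_n)=1+o_p(1)$ by Lemma A.2.

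We now specialize to the fixed setting with the second moments on which their central limit and Cauchy–Schwarz arguments rest. Two true models form a *regular pair* if:

- $M_j=(\theta^*+N_j)\cap\Theta$ for linear spaces $N_2\subsetneq N_1$, with $d_{M_j}=\dim N_j$;
- $\sup_{|u|\le\delta'}\|\nabla^2b(\theta^*+u,Z)\|$ is square integrable under $P$ for some $\delta'>0$.

The second condition is automatic when $Z$ takes finitely many values. The first arises in variable selection whenever some candidate is not a cause. For a regular pair, define

$$
\mathcal V=\{v\in N_1:\ v^\top Iv=1,\ v^\top Iv'=0\text{ for all }v'\in N_2\},\qquad\Lambda=\max_{v\in\mathcal V}\mathbb E(v\cdot S)^2 .
$$

**Theorem 4.2 (Exact Threshold).** *Consider the fixed setting with $\mathbb E[(1+W^2)\bar S^2]<\infty$. Let $r_n\to0$, and let $\lambda_n=o(n)$ be deterministic.*

*(a) The rBIC is consistent for all weights with $\mathrm{RMSE}=o_p(r_n)$ if*

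$$
\lambda_n\to\infty\qquad\text{and}\qquad\liminf_n\frac{\lambda_n}{nr_n^2}>0 .
$$

*If $\mathcal M$ contains a regular pair, both conditions are necessary.*

*(b) Let $(M_1,M_2)$ be a regular pair, $nr_n^2\to\infty$, and $\lambda_n=c\,nr_n^2$. Consider weights with $\mathrm{RMSE}\le(1+o_p(1))r_n$. If $c>\Lambda/(d_{M_1}-d_{M_2})$, then $P\{\gamma(M_2)>\gamma(M_1)\}\to1$ for all such weights. If $c<\Lambda/(d_{M_1}-d_{M_2})$, this probability tends to zero for some such weights.*

For $\lambda_n=n^{\alpha_d}$ with $0<\alpha_d<1$, part (a) gives exactly $\alpha_d\ge1-2\alpha_W$. The necessity holds at every DGP covered by the theorem that has a regular pair.

**Example 2 (continued).** Here $\log W$ is affine in $M$, with coefficients that are smooth in the regression parameters. The mean value theorem gives $|\hat W_i-W_i|\le O_p(n^{-1/2})e^{c|M_i|}$ uniformly in $i$, for a constant $c$. Hence $\mathrm{RMSE}=O_p(n^{-1/2})$. All required moments are finite, so Theorem 4.2 applies with $r_n=(\log n/n)^{1/2}$. The $\log n$ penalty is therefore consistent in this design, and its errors are a finite-sample effect.

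## 5 Calibrated rBIC

Theorem 4.1 requires some knowledge of the tails of the weights in order to choose $\lambda_n$. We first show that a deterministic penalty cannot avoid this.

**Proposition 5.1 (Positivity Is Not Enough).** *For every deterministic $\lambda_n=o(n)$, there is a fixed DGP with one treatment, a binary outcome, and $0<W<\infty$ for which the rBIC with oracle weights is inconsistent.*

We therefore estimate the modulus. Its empirical version can miss a region that has large weights but contains no observations. Since $\mathbb EW=1$, such a region shows up as a shortfall in the average weight. With $t_n'=\log(2kn)/n$, let

$$
\hat\omega=\max\{\mathbb P_n[\hat Wf]:\ f\in[0,1]^n,\ \mathbb P_nf^2\le t_n'\}+|1-\mathbb P_n\hat W|. \tag{4}
$$

The weights in (4) must not be normalized, since normalization erases the second term.

Let $B_q=\sup_n(\mathbb E_Q\bar S^q)^{1/q}\in[1,\infty]$. Call $\Phi:(0,\infty)\to(0,\infty)$ *admissible* if $\Phi$ is nondecreasing, $\Phi(x)/x$ is nonincreasing, $\Phi(0+)=0$, and

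$$
\inf_{q>1}B_q\,x^{1-1/q}=o(\Phi(x))\qquad\text{as }x\to0. \tag{5}
$$

There are three main cases:

- If $B_2<\infty$, as in the fixed setting, then $\Phi(x)=x^{1/3}$ is admissible.
- If $B_q=O(q)$, then $\Phi(x)=x\log^2(8+1/x)$ is admissible; take $q=\log(8+1/x)$ in (5). This covers the generalized linear models of Appendix A.2.
- If the scores are uniformly bounded, then (5) asks only that $\Phi(x)/x\to\infty$, however slowly.

**Definition 5.1 (Calibrated rBIC).** The calibrated rBIC is the rBIC with $\lambda_n=ns\,\Phi(\hat\omega+r_n)^2$, for an admissible $\Phi$.

**Theorem 5.1 (Consistency of Calibrated rBIC).** *Under Assumptions 1 and 2, the calibrated rBIC is consistent if*

$$
s\,\Phi\big(\omega_W(t_n')+r_n\big)=o(\beta_n).
$$

*In particular, in the fixed setting with $r_n\to0$, it is consistent for every distribution of the weights.*

In the fixed setting, the choice $r_n=1/\log n$ handles all $\alpha_W>0$ at once. Thus neither a finite variance of the weights nor knowledge of $\alpha_W$ is needed for consistency. A sharper $r_n$ allows smaller effects to be detected.

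### 5.1 Algorithm for Selecting Direct Causes

**Algorithm 1.**

1. Estimate the weights, without normalizing them.
2. Compute $\hat\omega$. For positive weights, the maximizer in (4) is $f_i=\min(1,\hat W_i/\tau)$, where $\tau$ solves $\mathbb P_nf^2=t_n'$.
3. Compute the calibrated rBIC of every MSM with at most $s$ parameters.
4. Return the treatments in the model with the highest score.

Step 2 is Lemma A.1 applied to the empirical distribution. Step 3 requires $O(k^s)$ concave maximizations. Under the conditions of Theorem 5.1, the algorithm returns the treatments in the smallest true MSM with probability tending to one.

## 6 Lower Bounds

We show sharpness within a simple class of backdoor DGPs, which we call *benchmarks*. The confounder $C$ is uniform on $[-1,1)$, the treatments $\mathbf A$ lie in $[-1,1)^k$, and $Y\in\{-1,1\}$. The weight is $W=p^*(\mathbf A)/p(\mathbf A\mid C)$ with $p^*$ uniform. With $z_j=\operatorname{sign}(a_j)$, the MSM is logistic:

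$$
\mathbb E[Y(\mathbf a)]=\tanh(\theta^*\cdot z),\qquad p_\theta(y\mid z)=\frac{e^{y\,\theta\cdot z}}{2\cosh(\theta\cdot z)} .
$$

We require $\theta^*=\beta\mathbf e_j$ for some coordinate vector $\mathbf e_j$ and some *effect* $\beta\in[0,1]$. The benchmark is *null* if $\beta=0$. The candidates are $M_0=\{0\}$ and $M_j=\mathbb R\mathbf e_j$ for $1\le j\le k$. Here $\bar S\le2$, and Assumption 1 holds with $s=\delta=1$ and $H(z)$ a constant multiple of $zz^\top$.

Fix any distribution $F$ on $(0,\infty)$ with mean one, and write $\omega_F$ for its modulus. Let $r_n\to0$ and put

$$
\zeta_n=\omega_F(t_n)+r_n .
$$

When $W\sim F$, Theorem 4.1 shows that penalties with $n\zeta_n^2\ll\lambda_n\ll n\beta_n^2$ are consistent. The order $n\zeta_n^2$ cannot be lowered for any $F$.

**Theorem 6.1 (No Smaller Penalty Suffices).** *Let $\lambda_n$ be deterministic with $\liminf_n\lambda_n/(n\zeta_n^2)=0$. There are a sequence of null benchmarks with $W\sim F$ and positive weights with $\max_i|\hat W_i-W_i|=o(r_n)$ for which the rBIC is inconsistent.*

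**Corollary 6.1 (Critical Exponent).** *Suppose Assumptions 1 and 2 hold with $r_n=n^{-\alpha_W}$, $\alpha_W>0$, and with $s$ and $1/\beta_n$ bounded. Suppose $\log(2k)\asymp n^{\alpha_k}$ with $0\le\alpha_k<1$, and $\mathbb E(W\bar S)^p=O(1)$ with $1<p\le2$. Define $\alpha_d^*$ by (1). The penalty $n^{\alpha_d}$ is consistent if $\alpha_d^*<\alpha_d<1$. If $\alpha_d<\alpha_d^*$, it is inconsistent for some DGPs and weights satisfying these conditions.*

**Example 1 (continued).** Suppose $\varrho=0.8$, the number of exposures is polynomial in $n$, and a bounded number of them enter a logistic MSM through their signs, with fixed coefficients. If Assumption 2 holds with $\alpha_W\ge0.2$, every $\alpha_d\in(0.6,1)$ is consistent. Algorithm 1 does not need to know $\varrho$.

A different method might still detect smaller effects. To rule this out, call a *selector* any possibly randomized rule that receives the data and an estimated weight function and returns a model. Let $\mathcal C_n$ be the class of benchmarks with $\omega_W(t)\le2\omega_F(t)$ for all $t$.

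**Theorem 6.2 (No Selector Detects Smaller Effects).** *Let $\beta_n\in(0,1]$.*

*(a) Suppose $\zeta_n=o(\beta_n)$. The rBIC with $\lambda_n=n\zeta_n\beta_n$ is consistent along every sequence in $\mathcal C_n$ whose effects are zero or at least $\beta_n$, for all weights satisfying Assumption 2.*

*(b) Suppose $\beta_n=o(\zeta_n)$. Consider a selector that, given the oracle weight function, rejects $M_0$ with probability tending to one along every sequence in $\mathcal C_n$ with effects at least $\beta_n$. Then there are a null benchmark in $\mathcal C_n$ and nonrandom weight functions with uniform error $o(r_n)$ under which*

$$
\limsup_nP(\text{the selector rejects }M_0)=1 .
$$

*This null benchmark does not depend on $n$, except through the number of additional treatments $A_2,\dots,A_k$, which are independent noise.*

Part (b) demands power only when the weights are exact. So a method that tolerates errors $o(r_n)$ in the weights loses effects below order $r_n$ even when its weights contain no error. In this sense, the input $r_n$ in Definition 5.1 cannot be learned from data.

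The overlap, in contrast, can be learned. When $W\sim F$, the calibrated rBIC attains the boundary $\zeta_n$ up to the factor $\{\log(2kn)/\log(2k)\}^{1/2}$ and an arbitrarily slowly growing factor. The first factor is bounded when $k\geq n^c$ for some $c>0$.

## 7 Conclusion

We have shown that the critical penalty of the rBIC is quadratic in the error of the weights, and that the tails of the weights and the number of candidate causes enter through a single modulus. For bounded scores and model sizes, this gives the optimal order of both the penalty and the smallest detectable effect. The modulus can be estimated, which yields consistency without moment conditions on the weights.

Some questions remain. Theorem 4.1 allows the model size $s$ to grow, but we have not shown that its dependence on $s$ is sharp. Our lower bounds also assume that no accurate outcome regression is available. With one, doubly robust scores may permit a smaller penalty. Finally, our results are asymptotic, and the best choice of $\Phi$ in small samples remains to be studied.

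# Appendix

Appendix A collects facts about the modulus, verifies Assumption 1, and constructs the DGPs used in the lower bounds. Appendix B proves the results of the main text.

## A Additional Details and Background

### A.1 The Overlap Modulus

**Lemma A.1 (Form of the Modulus).** *Let $V>0$ be integrable and $t\in(0,1)$. There is $\tau>0$ such that $f_t=\min(1,V/\tau)$ satisfies $\mathbb Ef_t^2=t$, and*

$$
\omega_V(t)=\mathbb E[Vf_t]=\mathbb E(V-\tau)_++\tau t. \tag{6}
$$

*Moreover, $\omega_V(t)$ is nondecreasing, $\omega_V(t)/\sqrt t$ is nonincreasing, $\omega_V(0+)=0$, and (2) holds.*

*Proof.* The map $\tau\mapsto\mathbb E\min(1,V/\tau)^2$ is continuous with limits $1$ and $0$, so $\tau$ exists. Write $V=(V-\tau)_++\tau f_t$. For feasible $f$, the Cauchy–Schwarz inequality gives $\mathbb E[Vf]\le\mathbb E(V-\tau)_++\tau t$, with equality at $f_t$. This proves (6).

The first monotonicity is immediate. For the second, if $f$ is feasible for $t'>t$, then $(t/t')^{1/2}f$ is feasible for $t$. For every $K>0$ we have $\omega_V(t)\le\mathbb E(V-K)_++K\sqrt t$, which gives $\omega_V(0+)=0$. The lower bound in (2) follows from $f=\sqrt t$. The upper bound is Hölder's inequality together with $f^{p/(p-1)}\le f^2$. ∎

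**Lemma A.2 (Maximal Inequality).** *If $|g_1|,\dots,|g_J|\le V$, $t\in(0,1)$, and $\log(2J)\le2nt$, then*

$$
\mathbb E\max_{j\le J}|\mathbb P_ng_j-\mathbb Eg_j|\le5\,\omega_V(t).
$$

*Proof.* Take $\tau$ from Lemma A.1 and let $g_j'=g_j\tau f_t/V$. Since $|g_j-g_j'|\le(V-\tau)_+$, the remainders contribute at most $2\mathbb E(V-\tau)_+$.

We have $|g_j'-\mathbb Eg_j'|\le2\tau$ and $\operatorname{Var}g_j'\le\tau^2t$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$
\mathbb E\exp\Big\{\pm\frac n{2\tau}(\mathbb P_ng_j'-\mathbb Eg_j')\Big\}\le e^{nt/4}.
$$

Summing over $j$ and both signs and applying Jensen's inequality,

$$
\mathbb E\max_j|\mathbb P_ng_j'-\mathbb Eg_j'|\le\frac{2\tau}n\Big\{\log(2J)+\frac{nt}4\Big\}\le\frac92\tau t .
$$

The result follows from (6). ∎

**Lemma A.3 (Recovering the Unseen Weight).** *Take $V=W$ in Lemma A.1, and let $\Gamma_n=\mathbb P_n[Wf_t]+1-\mathbb P_nW$. If $nt\to\infty$, then $\Gamma_n/\omega_W(t)\to1$ in probability.*

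*Proof.* Since $\mathbb EW=1$, the mean of $\Gamma_n$ is $\omega_W(t)$. Also $\Gamma_n=1-\mathbb P_n[W(1-f_t)]$ and $0\le W(1-f_t)\le\tau f_t$. Hence $\operatorname{Var}\Gamma_n\le\tau^2t/n\le\omega_W(t)^2/(nt)$ by (6). ∎

### A.2 Verifying the Curvature Assumption

**The fixed setting.** We have $D(u,z)=\log\mathbb E_Q[e^{u\cdot S}\mid Z=z]$ and $\mathbb E_Q[S\mid Z]=0$. For $B\ge1$, let

$$
\Sigma_B(z)=\mathbb E_Q[SS^\top\mathbb 1\{|S|\le B\}\mid Z=z].
$$

Use $e^x\ge1+x+\frac13x^2\mathbb 1\{|x|\le1\}$ and $\log(1+y)\ge y/2$ for $0\le y\le1$. For $|u|\le1/B$, these give $D(u,z)\ge u^\top\Sigma_B(z)u/6$.

As $B\to\infty$, $\mathbb E_Q\Sigma_B(Z)\to I$, so this matrix is positive definite for some $B$. Assumption 1 then holds with $H=\Sigma_B/(6B^2)$ and a small constant $\delta$. The false models are closed and finite in number, so $\beta_n$ can be taken constant.

**Generalized linear models.** Let $T=YZ$ and $b(\theta,z)=\psi(\theta\cdot z)$, where $Z\in[-1,1]^k$ and $\psi$ is finite on $\mathbb R$ with $\psi''>0$. Suppose that $\|\theta^*\|_1\le K$ and that $\mathbb E_Q(u\cdot Z)^2\ge c|u|^2$ for all $2s$-sparse $u$, with constants $K,c>0$.

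Take $\delta=(2s)^{-1/2}$. Every $2s$-sparse $u$ with $|u|\leq\delta$ has $|u\cdot z|\le1$, so Taylor's theorem gives

$$
D(u,z)\ge\tfrac12(u\cdot z)^2\min_{|x|\le K+1}\psi''(x).
$$

Thus Assumption 1 holds with $H(z)$ a constant multiple of $zz^\top$. Moreover, $\bar S\le1+|Y-\psi'(\theta^*\cdot Z)|$ has a uniformly bounded exponential moment under $Q$, so $B_q=O(q)$.

### A.3 Benchmarks with a Given Weight Distribution

Let $\nu$ be the uniform distribution on $[-1,1)$, and let $\ominus$ denote subtraction modulo $2$ with values in this interval. Using a quantile function, choose $w:[-1,1)\to(0,\infty)$ whose distribution under $\nu$ is $xF(dx)$. Then $\int w^{-1}d\nu=1$. Define

$$
p(\mathbf a\mid c)=\frac{p^*(\mathbf a)}{w(a_1\ominus c)} .
$$

The variable $U=A_1\ominus C$ has density $1/w$ with respect to $\nu$ and is independent of $C$. Hence $W=w(U)\sim F$, and $\mathbf A$ is uniform and independent of $W$.

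For fixed $\mathbf a$, the variable $a_1\ominus C$ is uniform. By the backdoor formula, for any $\varphi$ with $|\varphi|\le1/2$,

$$
\mathbb E[Y\mid\mathbf A,C]=Z_j\varphi(W)\quad\Longrightarrow\quad\mathbb E[Y(\mathbf a)]=z_j\,\mathbb E[W\varphi(W)]. \tag{7}
$$

Let $P_0$ be the null benchmark with $\varphi=0$. For $0<\epsilon\le1/2$ and $1\leq j\leq k$, let $P_j$ be the benchmark in (7) with $\varphi(W)=\epsilon f_{t_n}$, where $f_t$ is defined from $V=W$. Its effect is $\operatorname{artanh}\{\epsilon\omega_F(t_n)\}\in[\epsilon\omega_F(t_n),1]$.

**Lemma A.4 (Hiding an Effect).** *The total variation distance between $P_0^n$ and $k^{-1}\sum_{j=1}^kP_j^n$ is at most $\epsilon$.*

*Proof.* The likelihood ratios $R_j=dP_j/dP_0=1+\epsilon YZ_jf_{t_n}$ satisfy $\mathbb E_{P_0}[R_jR_l]=1+\epsilon^2t_n\mathbb 1\{j=l\}$. The chi-squared divergence of the mixture from $P_0^n$ is therefore

$$
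\frac{(1+\epsilon^2t_n)^n-1}k\le\frac{(2k)^{\epsilon^2}-1}k\le2\epsilon^2,
$$

where the last step uses $x^a-1\le a(x-1)$ for $0\le a\le1$. Total variation is at most half the square root of this divergence. ∎

**Lemma A.5 (Weighted Signs).** *Let $\xi_i\in\{-1,1\}$ be independent with $|\mathbb E\xi_i|\le1/2$, and let $w_i>0$ be constants. Then $\Xi=\sum_iw_i(\xi_i-\mathbb E\xi_i)$ satisfies $P(\Xi>0)\ge1/12$.*

*Proof.* Since $\operatorname{Var}\xi_i\ge3/4$, we have $\mathbb E(\xi_i-\mathbb E\xi_i)^4\le\frac94\operatorname{Var}\xi_i\le3(\operatorname{Var}\xi_i)^2$. Thus $\mathbb E\Xi^4\le3(\mathbb E\Xi^2)^2$. Hölder's inequality gives

$$
(\mathbb E|\Xi|)^2\ge\frac{(\mathbb E\Xi^2)^3}{\mathbb E\Xi^4}\ge\frac{\mathbb E\Xi^2}3 .
$$

Since $\mathbb E\Xi=0$, we also have $(\mathbb E|\Xi|)^2/4=(\mathbb E\Xi_+)^2\le\mathbb E\Xi^2\,P(\Xi>0)$. Combining the two bounds proves the claim. ∎

## B Proofs of Theorems and Propositions

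Throughout, let $G=\mathbb P_n[\hat WS]$ and

$$
L(u)=\mathbb P_n\Big[\hat W\log\frac{p_{\theta^*+u}(X\mid Z)}{p_{\theta^*}(X\mid Z)}\Big]=u\cdot G-\mathbb P_n[\hat WD(u,Z)].
$$

Up to a term common to all models, $\gamma(M)=n\sup_{\theta\in M}L(\theta-\theta^*)-d_M\lambda_n/2$.

### B.1 Proof Intuition for Theorem 4.1

Every true model attains at least $L(0)=0$, so only an upper bound on $L$ is needed. Because the weights are nonnegative, $L$ is concave, and curvature near zero controls it along every sparse direction. The slope and the curvature depend on just $k+k^2$ sample averages. One application of Lemma A.2 therefore handles all models at once.

### B.2 Proof of Theorem 4.1

Let $\hat H=\mathbb P_n[\hat WH(Z)]$, and let $e_n$ be the largest absolute entry of $G$ and of $\hat H-\mathbb E_QH$. Replacing $\hat W$ by $W$ changes every entry by at most $\mathbb P_n[|\hat W-W|\bar S]=o_p(r_n)$.

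The $J=k+k^2$ functions $WS_j$ and $WH_{jl}$ are bounded by $W\bar S$, and $\log(2J)\le2nt_n$. Lemma A.2 gives $e_n=O_p(\omega_n)+o_p(r_n)$. By (3),

$$
se_n^2=o_p(\lambda_n/n),\qquad se_n=o_p(\beta_n). \tag{8}
$$

We work on the event $se_n\le\kappa\beta_n/8$, whose probability tends to one.

For $2s$-sparse $u$ we have $\|u\|_1^2\le2s|u|^2$. Since $\beta_n\leq1$, it follows that

$$
u^\top\hat Hu\ge(\kappa-2se_n)|u|^2\ge\frac\kappa2|u|^2 .
$$

As $\hat W_i\ge0$, Assumption 1 gives $\mathbb P_n[\hat WD(u,Z)]\ge\kappa|u|^2/2$ when $|u|\le\delta$. When $|u|>\delta$, convexity gives $D(u,z)\ge(|u|/\delta)D(\delta u/|u|,z)$. Therefore, for all $2s$-sparse $u$ with $\theta^*+u\in\Theta$,

$$
L(u)\le u\cdot G-\frac\kappa2|u|\min(|u|,\delta). \tag{9}
$$

Also $u\cdot G\le\sqrt{2s}\,e_n|u|$ and $\sqrt{2s}\,e_n\le\kappa\beta_n/4$. Hence

$$
L(u)\le-\frac{\kappa\beta_n^2}4\ \text{ if }|u|\ge\beta_n,\qquad L(u)\le\frac{se_n^2}\kappa\ \text{ if }|u|\le\beta_n .
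$$

These bounds apply to $u=\theta-\theta^*$ for every $\theta$ in every model.

If $M_2$ is true and $M_1$ is false, then

$$
\gamma(M_2)-\gamma(M_1)\ge\frac{n\kappa\beta_n^2}4-\frac{s\lambda_n}2 .
$$

If both are true and $d_{M_2}<d_{M_1}$, then

$$
\gamma(M_2)-\gamma(M_1)\ge\frac{\lambda_n}2-\frac{nse_n^2}\kappa .
$$

Neither lower bound depends on the pair. By (3) and (8), both are positive with probability tending to one. ∎

### B.3 Proof of Theorem 4.2

**Sufficiency in (a).** Assumptions 1 and 2 hold, $s$ and $\beta_n$ are constant, and $\omega_n=O(n^{-1/2})$ by (2). Theorem 4.1 applies.

**An expansion.** Fix a regular pair and any weights with $\mathrm{RMSE}=o_p(1)$. As in Appendix B.2, $e_n=o_p(1)$, so $G=o_p(1)$ and (9) holds with probability tending to one. When $|G|<\kappa\delta/2$, (9) gives $L(u)<0$ for $|u|>2|G|/\kappa$. Both suprema may therefore be restricted to $|u|\le K|G|$, for any constant $K\ge2/\kappa$.

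By the Cauchy–Schwarz inequality and the uniform law of large numbers, $\mathbb P_n[\hat W\nabla^2b(\theta^*+u,Z)]$ converges in probability, uniformly near $u=0$, to $\mathbb E_Q\nabla^2b(\theta^*+u,Z)$. This limit is continuous and equals $I$ at zero. Thus, uniformly on $|u|\le K|G|$,

$$
L(u)=u\cdot G-\tfrac12u^\top Iu+o_p(1)|G|^2 .
$$

Take $K$ large enough that this ball contains the maximizers of the quadratic over $N_1$ and $N_2$. Splitting $N_1$ into $N_2$ and its $I$-orthogonal complement gives

$$
2\{\gamma(M_1)-\gamma(M_2)\}=n\max_{v\in\mathcal V}(v\cdot G)^2+o_p(1)\,n|G|^2-(d_{M_1}-d_{M_2})\lambda_n. \tag{10}
$$

**Unfavorable weights.** Let $v\in\mathcal V$ attain $\Lambda$. Since $\mathbb E[W(v\cdot S)^2]=1$, we have $\Lambda>0$. Put $g=v\cdot S/\sqrt\Lambda$. For $\rho_n\to0$ with $n\rho_n^2\to\infty$, define

$$
\hat W=\max\{W+\rho_ng,\ W/2\}.
$$

Then $|\hat W-W|\le\rho_n|g|$, so $\mathrm{RMSE}\le(1+o_p(1))\rho_n$. Also $(\hat W-W)/\rho_n\to g$ pointwise and $\mathbb P_n[WS]=O_p(n^{-1/2})$. Dominated convergence and the law of large numbers give $G/\rho_n\to\mathbb E[gS]$ in probability. As $v\cdot\mathbb E[gS]=\sqrt\Lambda$, (10) yields

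$$
2\{\gamma(M_1)-\gamma(M_2)\}\ge(\Lambda+o_p(1))\,n\rho_n^2-(d_{M_1}-d_{M_2})\lambda_n. \tag{11}
$$

**Necessity in (a).** Suppose $\lambda_n$ is bounded along a subsequence, and use the oracle weights. Then $n|G|^2=O_p(1)$, and $\sqrt n\,v\cdot G$ has a nondegenerate normal limit. By (10), $M_1$ beats $M_2$ with probability bounded away from zero along the subsequence.

Suppose instead that $\lambda_n\to\infty$ but $\lambda_n=o(nr_n^2)$ along a subsequence. On that subsequence take $\rho_n=(r_n^2\lambda_n/n)^{1/4}$, and use the oracle weights elsewhere. Then $\rho_n=o(r_n)$ and $n\rho_n^2/\lambda_n\to\infty$. By (11), $M_1$ beats $M_2$ with probability tending to one along the subsequence.

**Part (b).** The second claim is (11) with $\rho_n=r_n$. For the first, the Cauchy–Schwarz inequality gives $|G|=O_p(r_n)$ and

$$
\max_{v\in\mathcal V}|v\cdot G|\le O_p(n^{-1/2})+\mathrm{RMSE}\cdot\max_{v\in\mathcal V}\{\mathbb P_n(v\cdot S)^2\}^{1/2}\le(\sqrt\Lambda+o_p(1))\,r_n .
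$$

Substituting into (10) completes the proof. ∎

### B.4 Proof of Proposition 5.1

In any null benchmark, $G_j=\mathbb P_n[\hat WYZ_j]$. Since $\log\cosh x\le x^2/2$,

$$
2\{\gamma(M_j)-\gamma(M_0)\}\ge\frac{nG_j^2}{\mathbb P_n\hat W}-\lambda_n. \tag{12}
$$

Choose an increasing sequence $n_m\ge4^m$ with $\lambda_{n_m}/n_m\le64^{-m}$. For each $m\ge1$, let $F$ put mass $1/n_m$ at $4^{-m}n_m$. These atoms have total mass at most $1/3$ and contribute $1/3$ to the mean. Put the remaining mass at the positive point that makes the mean one.

Use $P_0$ from Appendix A.3 with $k=1$ and oracle weights. At $n=n_m$, we have $\max_iW_i\ge4^{-m}n$ with probability at least $1-e^{-1}$. Given the weights, the variables $Y_iZ_{i1}$ are independent fair signs. With conditional probability at least $1/2$, the sum of the other terms in $G_1$ does not oppose the largest term, and then $|G_1|\ge\max_iW_i/n$.

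Since $\mathbb P_nW\to1$, (12) shows that $M_1$ beats $M_0$ at $n=n_m$ with probability at least $(1-e^{-1})/2-o(1)$. ∎

### B.5 Proof of Theorem 5.1

Write $t=t_n'$, $\omega=\omega_W(t)$, and $x_n=\omega+r_n$. Take $\tau$ and $f_t$ from Lemma A.1 with $V=W$. Let $\tilde\omega$ be (4) computed with the oracle weights. Then

$$
|\hat\omega-\tilde\omega|\le2\,\mathbb P_n|\hat W-W|=o_p(r_n). \tag{13}
$$

**Upper bound on $\tilde\omega$.** The maximum in $\tilde\omega$ is at most $\mathbb P_n(W-\tau)_++\tau(t\,\mathbb P_nf_t^2)^{1/2}$. By Jensen's inequality and (6), this has mean at most $\omega$. Lemma A.2 gives $\mathbb E|1-\mathbb P_nW|\le5\omega$. Thus $\tilde\omega=O_p(\omega)$.

**Lower bound on $\tilde\omega$.** The average $\mathbb P_nf_t^2$ has mean $t$ and variance at most $t/n$. Since $nt\to\infty$, it is at most $4t$ with probability tending to one. On this event $f_t/2$ is feasible, so $\tilde\omega\ge\Gamma_n/2$. Lemma A.3 gives $\tilde\omega\ge\omega/4$ with probability tending to one.

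**Verifying (3).** By these bounds and (13), the ratio $(\hat\omega+r_n)/x_n$ and its reciprocal are $O_p(1)$. Since $\Phi(x)\le\Phi(cx)\le c\Phi(x)$ for $c\ge1$, the same holds for $\lambda_n/\{ns\Phi(x_n)^2\}$.

The hypothesis gives $\Phi(x_n)\to0$, and hence $x_n\to0$. If $0\le f\le1$ and $\mathbb Ef^2\le t_n\leq t$, Hölder's inequality gives

$$
\mathbb E[W\bar Sf]=\mathbb E_Q[\bar Sf]\le B_q(\mathbb E_Qf)^{1-1/q}\le B_q\,x_n^{1-1/q}.
$$

By (5), $\omega_n=o(\Phi(x_n))$. Since $B_q\ge1$, (5) also gives $r_n\le x_n=o(\Phi(x_n))$. These are the first two conditions in (3). The third follows from $s\Phi(x_n)=o(\beta_n)$, so Theorem 4.1 applies.

In the fixed setting, $s$ and $\beta_n$ are constant, and $x_n\to0$ by Lemma A.1. The hypothesis then follows from $\Phi(0+)=0$. ∎

### B.6 Proof of Theorem 6.1

Write $\omega=\omega_F(t_n)$, $t^0=(\log2)/n$, and $\omega^0=\omega_F(t^0)$. We may pass to a subsequence on which one of the three cases below holds. Off the subsequence, use $P_0$ with oracle weights.

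In each case $\mathbb P_n\hat W\to1$ in probability. By (12), it suffices to show that, under a null benchmark, $n\max_jG_j^2/\lambda_n$ exceeds a divergent sequence with probability bounded away from zero. In this proof $G_j$ always denotes the statistic $\mathbb P_n[\hat WYZ_j]$, also under non-null distributions. Set $\epsilon=1/24$.

**Case 1: $\lambda_n=o(nr_n^2)$.** Use $P_0$, let $\rho_n=(r_n^2\lambda_n/n)^{1/4}=o(r_n)$, and put

$$
\hat W=W+\rho_nYZ_1\frac W{1+W}.
$$

These weights are positive and within $\rho_n$ of $W$. We have

$$
G_1=\mathbb P_n[WYZ_1]+\rho_n\,\mathbb P_n\Big[\frac W{1+W}\Big].
$$

The first term is symmetric about zero, and the last average converges to a positive constant. Hence $G_1\ge c\rho_n$ with probability at least $1/2-o(1)$, for some $c>0$. This suffices because $n\rho_n^2/\lambda_n\to\infty$.

**Case 2: $\lambda_n=o(n\omega^2)$ and $\omega^0=o(\omega)$.** Use oracle weights, and consider the event

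$$
\mathcal E=\Big\{\max_j|G_j|\ge\epsilon\,\mathbb P_n[Wf_{t_n}]\Big\}.
$$

Under $P_j$, given all $(C_i,\mathbf A_i)$, the signs $Y_iZ_{ij}$ are independent with means $\epsilon f_{t_n}(W_i)$. Lemma A.5 gives $P_j^n(\mathcal E)\ge1/12$ for every $j\ge1$. Lemma A.4 then gives $P_0^n(\mathcal E)\ge1/24$.

By Lemma A.1, $\omega/\omega^0\le(t_n/t^0)^{1/2}$, so $nt_n\to\infty$. Lemma A.2 gives $\mathbb P_nW-1=O_p(\omega^0)=o_p(\omega)$. Lemma A.3 therefore yields $\mathbb P_n[Wf_{t_n}]=(1+o_p(1))\omega$. Under $P_0$, we conclude that $\max_j|G_j|\ge\epsilon\omega/2$ with probability at least $1/24-o(1)$.

**Case 3: $\lambda_n=o(n\omega^2)$ and $\omega^0\ge c\,\omega$ for some $c>0$.** Use oracle weights and the distribution of $(C,\mathbf A)$ from Appendix A.3. Define $P'$ and $P''$ by

$$
\mathbb E_{P'}[Y\mid\mathbf A,C]=\epsilon Z_1(\omega^0-f_{t^0}),\qquad\mathbb E_{P''}[Y\mid\mathbf A,C]=\epsilon Z_1\omega^0 .
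$$

By (6) and (7), $P'$ is a null benchmark. Since $\omega^0\leq1$, its chi-squared divergence from $P''$ is

$$
\frac{\epsilon^2t^0}{1-(\epsilon\omega^0)^2}\le2\epsilon^2t^0 .
$$

For $n$ observations, the divergence is at most $2^{2\epsilon^2}-1\le2\epsilon^2$, so the total variation distance is at most $\epsilon$.

By Lemma A.5, the event $\{G_1\ge\epsilon\omega^0\,\mathbb P_nW\}$ has probability at least $1/12$ under $P''$. It therefore has probability at least $1/24$ under $P'$. This suffices because $n(\omega^0)^2/\lambda_n\to\infty$. ∎

### B.7 Proof of Corollary 6.1

By (2), $\omega_n=O(n^{-(1-\alpha_k)(1-1/p)})$. Theorem 4.1 gives consistency for $\alpha_d^*<\alpha_d<1$.

For the converse, let $F$ be the Pareto distribution with mean one and tail index $p'>p$. It has a finite $p$th moment. Taking $f$ to be the indicator of its upper tail of probability $t$ gives $\omega_F(t)\ge t^{1-1/p'}$. If $\alpha_d<\alpha_d^*$ and $p'$ is close enough to $p$, then $n^{\alpha_d}=o(n\zeta_n^2)$. Theorem 6.1 applies. ∎

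### B.8 Proof Intuition for Theorem 6.2

Effects smaller than $\omega_F(t_n)$ can be hidden using Lemma A.4. Effects smaller than $r_n$ can be imitated by confounding that oscillates too quickly to be seen in $n$ observations. To obtain a single null distribution, we add one such oscillation for each of a rapidly increasing sequence of sample sizes. Each is made small enough to leave the earlier stages almost unchanged.

### B.9 Proof of Theorem 6.2

Part (a) follows from Theorem 4.1, because $\omega_n\le4\omega_F(t_n)$ on $\mathcal C_n$.

For part (b), pass to a subsequence on which either $\beta_n=o(\omega_F(t_n))$ or $\beta_n=o(r_n)$.

In the first case, take $\epsilon=\beta_n/\omega_F(t_n)\to0$ in Appendix A.3. Each $P_j$ with $j\geq1$ lies in $\mathcal C_n$, has effect at least $\beta_n$, and has the same weight function as $P_0$. The smallest rejection probability over these $P_j$ tends to one by hypothesis. By Lemma A.4, so does the rejection probability under $P_0$ along the subsequence.

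It remains to treat $\beta_n=o(r_n)$. Write $\phi_n(P,w)$ for the probability that the selector rejects $M_0$ when given $n$ observations from $P$ and the weight function $w$.

**Step 1: a family of benchmarks.** Let $u$ and $v$ now denote functions on $[-1,1)$ that are odd almost everywhere and bounded by $1/4$. For $0\le\eta\le1/4$, let $P_{u,v,\eta}$ have density

$$
\{1+Z_1u(C)\}\{1+Yv(C)\}+\eta Z_1Y \tag{14}
$$

with respect to the uniform distribution of $(C,\mathbf A,Y)$. This density is positive, $C$ is uniform, and the weight function is $w_u=1/\{1+Z_1u(C)\}\le4/3$. By (2), $\omega_W(t)\le\frac43\sqrt t\le2\omega_F(t)$.

Furthermore,

$$
\mathbb E[Y\mid\mathbf A,C]=v(C)+\eta\,\frac{Z_1-u(C)}{1-u(C)^2}.
$$

By oddness, $\mathbb E[Y(\mathbf a)]=z_1\eta\,\mathbb E[\{1-u(C)^2\}^{-1}]$. Hence $P_{u,v,\eta}\in\mathcal C_n$. It is null when $\eta=0$, and its effect lies in $[\eta,1]$ otherwise.

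**Step 2: one scale at a time.** Start with $u_0=v_0=0$ and $n_0=1$. At stage $m\geq1$, put $c_m=8^{-m}/n_{m-1}$. Choose $n_m>n_{m-1}$ in the subsequence so large that $a_m=\beta_{n_m}/c_m$ and $P_m'=P_{u_{m-1},v_{m-1},\beta_{n_m}}$ satisfy

$$
a_m\le c_m,\qquad a_m\le8^{-m}\min_{1\le l\le m}r_{n_l},\qquad\phi_{n_m}(P_m',w_{u_{m-1}})\ge1-\frac1m. \tag{15}
$$

The first two requirements can be met because $\beta_n=o(r_n)$ and $r_n\to0$. The third can be met by the hypothesis on the selector, since $w_{u_{m-1}}$ is the oracle weight function of $P_m'$.

Divide $[0,1]$ into $mn_m^2$ equal cells, and give them independent fair signs. Let $\xi(c)$ be $\operatorname{sign}(c)$ times the sign of the cell containing $|c|$. Consider the random null benchmark

$$
P^\xi=P_{u_{m-1}+a_m\xi,\ v_{m-1}+c_m\xi,\ 0}.
$$

It is well defined because $\sum_la_l\le\sum_lc_l\le1/7$. Since $\xi^2=1$ and $a_mc_m=\beta_{n_m}$, its density (14) equals that of $P_m'$ plus a term linear in $\xi(C)$.

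On the event that $|C_1|,\dots,|C_{n_m}|$ lie in distinct cells, the signs $\xi(C_i)$ are independent with mean zero. On this event, the average over $\xi$ of the joint density under $P^\xi$ therefore equals the joint density under $P_m'$. The complement has probability at most $1/m$. Thus

$$
\mathbb E_\xi\,\phi_{n_m}(P^\xi,w_{u_{m-1}})\ge1-\frac2m .
$$

Fix a realization of $\xi$ that attains this bound, and set $u_m=u_{m-1}+a_m\xi$ and $v_m=v_{m-1}+c_m\xi$.

**Step 3: the limit.** The functions $u_m$ and $v_m$ converge uniformly to limits $u_\infty$ and $v_\infty$. Let $P=P_{u_\infty,v_\infty,0}$. Both $\|u_\infty-u_m\|_\infty$ and $\|v_\infty-v_m\|_\infty$ are at most

$$
\sum_{l>m}c_l\le\frac{8^{-m}}{7n_m}.
$$

By (14), the total variation distance between $P$ and $P_{u_m,v_m,0}$ is at most $8^{-m}/n_m$. For $n_m$ observations it is at most $8^{-m}$. Hence

$$
\phi_{n_m}(P,w_{u_{m-1}})\ge1-\frac2m-8^{-m}\longrightarrow1 .
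$$

Give the selector the weight function $w_{u_{m-1}}$ when $n=n_m$, and the oracle weight function $w_{u_\infty}$ otherwise. By (15),

$$
\|w_{u_{m-1}}-w_{u_\infty}\|_\infty\le\frac{16}9\sum_{l\ge m}a_l\le\frac{16}9\,r_{n_m}\sum_{l\ge m}8^{-l}=o(r_{n_m}).
$$

The distribution of $(C,A_1,Y)$ under $P$ does not depend on $n$, and the remaining treatments are independent uniform variables. This is the required null benchmark. ∎
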